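\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}

\title[A Short Proof of the Schulman--Vazirani Theorem]{A Short Proof of the Schulman--Vazirani Theorem on Allocation under Lexicographic Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Schulman and Vazirani proved that, when agents have lexicographic preferences over divisible goods, their Synchronized Greedy mechanism cannot be manipulated by a coalition whose total demand is at most the smallest supply. We give a short, self-contained proof that never examines the false bids. The same argument yields the exact condition on supplies and demands, and extends the theorem to agents with different, time-varying speeds, provided that no agent pauses.
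\end{abstract}

\maketitle

\section{Introduction}

A basic way to divide goods without money is to let all agents consume at once, each drawing on his favorite good among those that remain. This is the Probabilistic Serial (PS) rule of Cr\`es and Moulin~\cite{CM01} and Bogomolnaia and Moulin~\cite{BM01}. Schulman and Vazirani~\cite{SV} studied it for general supplies and demands, under the name \textit{Synchronized Greedy (SG)}. Their main theorem is that, under lexicographic preferences, a coalition cannot profit from lying if its combined demand is at most the supply of each good.

A joint lie can change the course of the mechanism in many places, and the original proof has to locate the first place where a liar gives something up. In this paper we ask only which goods last longer under the lie. A liar can gain only if some good does. But of all such goods, the one that ran out first under truthful bidding would then be allocated beyond its supply.

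\subsection*{Parameters of the problem}
There are $m$ divisible goods with supplies $q_j>0$, and $n$ agents with demands $r_i>0$. Put $r(S)=\sum_{i\in S}r_i$ for a set $S$ of agents, and $R=\sum_i r_i$. We assume $\sum_j q_j\ge R$. An \textit{allocation} is a nonnegative matrix $a$ with $\sum_j a_{ij}=r_i$ and $\sum_i a_{ij}\le q_j$. Its $i$th row is the \textit{share} of agent $i$. For a set $U$ of goods, write $a_i(U)=\sum_{j\in U}a_{ij}$.

\subsection*{Preferences}
Each agent has a \textit{preference list}, a strict ordering of all the goods. Agent $i$ \textit{prefers} $a'$ to $a$, written $a'>_i a$, if his two shares differ and $a'_{ij}>a_{ij}$ at the first good $j$ on his list where they do. We write $a'\ge_i a$ if $a'>_i a$ or the two shares are equal. This is the ``non-Leontief'' setting of~\cite{SV}. It is the setting of their theorem, which they show to be false for Leontief bundles.

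Each agent submits a list, his \textit{bid}. A coalition $S$ can \textit{manipulate} if, for some preferences of its members and some fixed bids of the other agents, the members have bids that leave none of them worse off, and at least one better off, than truthful bids do. Otherwise the mechanism is \textit{group strategy-proof against $S$}. It is \textit{strategy-proof} if no single agent can manipulate.

\subsection{Our results}
The main contribution is the proof of the first item below. The other two are by-products.
\begin{itemize}
\item SG is group strategy-proof against every $S$ with $r(S)\le\min_j q_j$ (Theorem~\ref{thm.main}). This is \cite[Theorem~7]{SV} in full, and it contains the single-agent result \cite[Theorem~2]{SV}.
\item Let $m\ge2$, and let $q_1\le q_2$ be the two smallest supplies. A nonempty proper subset $S$ of the agents can manipulate if and only if $q_1/r(S)+q_2/R\le1$ (Theorem~\ref{thm.exact}).
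\item The first item remains true if each agent has his own time-varying speed, fixed independently of the bids, as long as no agent pauses (Theorem~\ref{thm.speeds}).
\end{itemize}

\subsection{Literature}
The closest work is~\cite{SV}, which contains the only earlier proof for coalitions that we know. That proof passes to a minimal coalition, normalizes its bids, and defines the good that a member ``sacrifices'' by comparing positions in his true and false lists. It then selects the earliest sacrificed good and proves three auxiliary statements, on exhaustion times, on shares, and on the order of the false lists \cite[Lemma~9, Proposition~10, Lemma~11]{SV}.

We keep two ideas from that proof. One is to consider the earliest good whose exhaustion is postponed, as is done inside its Lemma~9. The other is that an outsider who shares a good with the coalition profits from its postponement. We also use the inequality~\eqref{eq.prefix} below, which is the familiar reason for envy-freeness~\cite{BM01,SV} and is closely related to the ordinal fairness of Hashimoto et al.~\cite{HHKKU}. For envy-freeness it compares two agents in one run of the mechanism; we use it to compare one agent in two runs. Since it holds whatever the agent bids, the sacrificed goods, the normalization, the minimal coalition and the analysis of the false lists all become unnecessary. The timing lemma and the final count merge into one step.

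Other proofs treat a single deviating agent. Bogomolnaia and Moulin~\cite{BM01} showed, for unit supplies and demands, that no lie yields a stochastically dominating share. They compare the two consumption schedules over time, and the observation about outsiders is already present in their argument. Sandholtz and Tai~\cite{ST} have recently carried out such a comparison in the presence of minimum quotas. Cho~\cite{Cho}, who studied lexicographic preferences independently of~\cite{SV}, and Mennle and Seuken~\cite{MS} reduce lexicographic strategy-proofness to swaps of adjacent goods in one agent's list. The effect of a swap on the mechanism must then still be analyzed. Our proof needs neither a comparison of schedules nor such a reduction, and it is the same for a coalition as for one agent.

For one agent and $\sum_j q_j=R$, the threshold in our second item is due to Hurwitz. He found manipulations at and beyond it, as reported in \cite[\S3.3]{SV}, where its tightness is suggested without proof. Saban and Sethuraman~\cite{SS} characterized, for unit demands and $\sum_j q_j=R$, the instances in which efficiency, envy-freeness and strategy-proofness are compatible, and showed that SG achieves all three in those instances. The single-agent question was therefore already settled in that case.

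\section{The Synchronized Greedy Mechanism}

The mechanism runs from time $0$ to time $1$. At each moment agent $i$ receives, at rate $r_i$, the first good on his bid that is not yet exhausted. Such a good exists at every time $t<1$, because the total dispensed so far is $Rt<\sum_j q_j$.

Fix any bids, and let $a$ be the resulting allocation. Let $T_j$ be the time at which good $j$ is exhausted, with $T_j=1$ if it never is. Thus a good with $T_j<1$ is fully allocated. For a set $U$ of goods put $T(U)=\max_{j\in U}T_j$, with $T(\emptyset)=0$. A \textit{prefix} of a list is the set of its first $k$ goods, for some $k\ge0$.

Nobody receives a good of $U$ after time $T(U)$. Before that time some good of $U$ is available, so an agent whose bid has $U$ as a prefix receives only goods of $U$. Hence
\begin{equation}\label{eq.prefix}
a_i(U)\le r_i\,T(U),\quad\text{with equality if $U$ is a prefix of $i$'s bid.}
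\end{equation}
If $U$ is the set of goods preceding $j$ in $i$'s bid, then $i$ receives $j$ exactly at the times $t$ with $T(U)\le t<T_j$. Hence
\begin{equation}\label{eq.share}
a_{ij}=r_i\max\{0,\;T_j-T(U)\}.
\end{equation}

\section{Incentive Properties of the Mechanism}

\subsection{Group Strategy-Proofness}

\begin{theorem}[Schulman and Vazirani]\label{thm.main}
Under lexicographic preferences over goods, no coalition $S$ with $r(S)\le\min_j q_j$ can manipulate SG.
\end{theorem}

\begin{corol}
If every set of $\ell$ agents has total demand at most $\min_j q_j$, then no coalition of $\ell$ agents can manipulate SG. In particular, $\max_i r_i\le\min_j q_j$ implies strategy-proofness.
\end{corol}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Let $\pi$ be a profile of bids that is truthful on $S$, and let $\sigma$ agree with $\pi$ outside $S$. Write $a,T$ for the allocation and times under $\pi$, and $a',T'$ for those under $\sigma$. Assume $a'\ge_i a$ for all $i\in S$. We show that no member's share changes. Call a good $j$ \textit{delayed} if $T'_j>T_j$.

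\smallskip
\noindent\textit{Step 1: If $i\in S$ and a prefix $U$ of $\pi_i$ contains no delayed good, then $a'_{ij}=a_{ij}$ for all $j\in U$.}

If not, shorten $U$ so that it ends at the first good where the two shares differ. Since $a'\ge_i a$, we then have $a'_i(U)>a_i(U)$. But \eqref{eq.prefix} gives
\[
a'_i(U)\le r_i\,T'(U)\le r_i\,T(U)=a_i(U).
\]

\noindent\textit{Step 2: No good is delayed.}

If not, let $B$ be a delayed good with $T_B$ least. Consider any agent $i$ with $a_{iB}>0$, and let $U$ be the set of goods preceding $B$ in $\pi_i$. By \eqref{eq.share}, $T(U)<T_B$, so $U$ contains no delayed good.
\begin{itemize}
\item[(a)] If $i\in S$, his two shares agree on $U$ by Step~1. So $a'\ge_i a$ forces $a'_{iB}\ge a_{iB}$.
\item[(b)] If $i\notin S$, his bid is unchanged and $T'(U)\le T(U)<T_B<T'_B$. So \eqref{eq.share} gives $a'_{iB}>a_{iB}$.
\end{itemize}
Since $T_B<T'_B\le1$, these agents already receive the whole supply of $B$ in $a$, and they cannot receive more in total in $a'$. So (b) never occurs, and all of them belong to $S$. Therefore
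\begin{equation}\label{eq.last}
q_B=\sum_{i\in S}a_{iB}\le r(S)\,T_B<r(S),
\end{equation}
contrary to the hypothesis.

\smallskip
Step~1, applied to the set of all goods, now finishes the proof.
\end{proof}

\subsection{The Exact Hypothesis on Supplies and Demands}

The hypothesis $r(S)\le\min_j q_j$ was used only to contradict \eqref{eq.last}. A better estimate at that point gives a sharp result. Number the goods so that $q_1\le\dots\le q_m$.

\begin{theorem}\label{thm.exact}
Let $m\ge2$, and let $S$ be a nonempty proper subset of the agents. Under lexicographic preferences over goods, $S$ can manipulate SG if and only if
\begin{equation}\label{eq.exact}
\frac{q_1}{r(S)}+\frac{q_2}{R}\le1.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $S$ manipulates, and keep the notation of the last proof. By Step~1 some good is delayed. Choose $B$ as in Step~2. We saw that the agents with $a_{iB}>0$ all lie in $S$, together receive $q_B$ in $a$, and satisfy $a'_{iB}\ge a_{iB}$. Hence $a'_{iB}=a_{iB}$ for each of them.

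Under $\sigma$, such an agent receives $B$ during an interval that ends at $T'_B$ and has length $a_{iB}/r_i\le T_B<T'_B$. The interval therefore begins at a positive time, when some other good runs out. Let $C$ have the least supply among the goods other than $B$. None of those goods can run out before time $q_C/R$, so $0<a_{iB}\le r_i(1-q_C/R)$. Summing over these agents gives $q_B\le r(S)(1-q_C/R)$. Since $B\ne C$ and $r(S)\le R$,
\[
\frac{q_1}{r(S)}+\frac{q_2}{R}\;\le\;
\frac{\min\{q_B,q_C\}}{r(S)}+\frac{\max\{q_B,q_C\}}{R}\;\le\;
\frac{q_B}{r(S)}+\frac{q_C}{R}\;\le\;1 .
\]

For the converse we adapt \cite[Example~6]{SV}. Let $\tau\le1$ be the left side of \eqref{eq.exact}. Give every member of $S$ the preference list $(1,2,\dots,m)$, and let every outsider bid $(2,\dots,m,1)$.

Under truthful bids the members' shares are proportional to their demands, so $a_{i1}\le r_iq_1/r(S)$ for $i\in S$. The members all receive good $2$ for the same length of time $d\ge0$. The outsiders start on it at time $0$ and receive it for strictly longer. So $Rd<q_2$, that is, $a_{i2}<r_iq_2/R$ for $i\in S$.

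Now let every member exchange goods $1$ and $2$ in his bid. All agents receive good $2$ until time $q_2/R$, when the members turn to good $1$. Suppose the outsiders join them there at a time $t<1$. Then all other goods are exhausted, so the total remaining supply is $r(S)(\tau-t)<R(1-t)$. This contradicts $\sum_j q_j\ge R$. The members thus have good $1$ to themselves, and finish it at time $\tau$. Each $i\in S$ obtains $a'_{i1}=r_iq_1/r(S)$ and $a'_{i2}=r_iq_2/R$, so $a'>_i a$.
\end{proof}

\subsection{The Variable Speeds Variant}

In this variant~\cite{BM01,SV}, agent $i$ receives goods at a rate $\eta_i(t)\ge0$ that does not depend on the bids. His total by time $t$ is $F_i(t)=\int_0^t\eta_i(s)\,ds$, and $F_i(1)=r_i$. We say that he \textit{never pauses} if $F_i$ is strictly increasing. In \cite[\S4.3]{SV} a manipulation of this variant is exhibited and attributed to the loss of synchrony. Three of the agents in that example pause, and some pause is in fact necessary.

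\begin{theorem}\label{thm.speeds}
If no agent ever pauses, then under lexicographic preferences over goods, no coalition $S$ with $r(S)\le\min_j q_j$ can manipulate the variable speeds variant of SG.
\end{theorem}

\begin{proof}
For the same reasons as before, \eqref{eq.prefix} holds with $F_i(T(U))$ in place of $r_iT(U)$, and \eqref{eq.share} becomes $a_{ij}=\max\{0,F_i(T_j)-F_i(T(U))\}$. Repeat the proof of Theorem~\ref{thm.main} with these formulas. Step~1, the inequality $T(U)<T_B$ and case (a) need only that $F_i$ is nondecreasing. Case (b) holds because $F_i$ is strictly increasing. For that reason too, \eqref{eq.last} becomes $q_B\le\sum_{i\in S}F_i(T_B)<r(S)$.
\end{proof}

\section{Discussion}

All that the proof of Theorem~\ref{thm.main} uses about a liar's behavior is the inequality in \eqref{eq.prefix}. The theorem therefore holds even if members of $S$ may switch among available goods at will, rather than follow a list.

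The proof also shows what goes wrong for Leontief bundles. An outsider who receives $B$ as part of a bundle stops as soon as another good in the bundle runs out. He need not gain from a delay of $B$, so case (b) fails. This is what happens in the counterexample of \cite[\S3.4]{SV}.

\end{document}
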